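# Convergence criteria for weak greedy approximation with regard to unconditional bases of $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<2$. For a normalized unconditional basis of $L_p([0,1])$, consider the class of weakness sequences for which the Weak Thresholding Greedy Algorithm fails to converge. We ask which classes occur. For bases whose finite subsystems recur arbitrarily far out, as those of the Haar systems do, we prove that the classes are exactly the 2-concave symmetric sequence spaces with an upper $p$-estimate, other than $\ell_p$. Without the recurrence assumption we find all Lorentz spaces that occur. We also decide, for any two countable families of weakness sequences, whether some unconditional (or some greedy) basis gives divergence on the first family and convergence on the second. In particular, $\tau\notin\ell_r$ is the convergence criterion for some unconditional basis if and only if $p<r\le2$. All the bases that we construct are orthogonal.

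## 1. Introduction

This paper is about an inverse problem in greedy approximation: a convergence criterion is given, and we look for a basis that has this criterion. Let $\Psi=\{\psi_n\}_{n=1}^\infty$ be an unconditional basis of the real space $L_p:=L_p([0,1])$. Unless otherwise stated, bases are normalized in $L_p$. We write $c(f)=\{c_n(f)\}$ for the coefficients of $f$.

Fix a weakness sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$. At step $m$ the Weak Thresholding Greedy Algorithm (WTGA) of Kamont and Temlyakov [KaT] selects any new index $n_m$ with

$$|c_{n_m}(f)|\ge t_m\max_{n\ne n_1,\dots,n_{m-1}}|c_n(f)|,$$

and returns $G_m^\tau(f,\Psi):=\sum_{k\le m}c_{n_k}(f)\psi_{n_k}$. The WTGA *converges* if $G_m^\tau(f,\Psi)\to f$ for all $f$ and all admissible selections. Otherwise it *diverges*.

Denote by $\mathcal D(\Psi)$ the set of real sequences $a$ such that $\sum_k a_k\psi_{n_k}$ converges for some choice of distinct indices $n_k$. By [KaT, Theorem 1],

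$$\text{the WTGA converges}\quad\Longleftrightarrow\quad\tau\notin\mathcal D(\Psi).\tag{1.1}$$

We call $\mathcal D(\Psi)$ the *divergence class* of $\Psi$. It is invariant under scaling and changes of signs, so the weakness sequences in it determine it.

Let us recall what was found in [KaT]. For $p\ge2$ every unconditional basis has $\mathcal D(\Psi)=\ell_p$. For $1<p<2$ one has $\ell_p\subset\mathcal D(\Psi)\subset\ell_2$, and the class $\ell_2$ occurs. The class of the $d$-variate Haar system is given by

$$\sum_{k\ge2}(a_k^*)^2\big(k(\log k)^{1-d}\big)^{2/p-1}<\infty,$$

where $a^*$ is the nonincreasing rearrangement of $|a|$. The cubes $[0,1]^d$ are isomorphic as measure spaces, so these systems can be regarded as bases of $L_p$. For $d=1$ the class is $\ell_{p,2}$. Here $\ell_{r,s}$ is the Lorentz space with

$$\|a\|_{\ell_{r,s}}:=\Big(\sum_k(a_k^*)^sk^{s/r-1}\Big)^{1/s},$$

with the usual change for $s=\infty$.

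**Problem.** *Which sets are divergence classes of unconditional bases of $L_p$, $1<p<2$?*

We have not found this problem in the literature. Recent papers on weakness sequences treat the Weak Greedy Algorithm for dictionaries [N], and convergence on the convex hull of a dictionary or a basis [ST]. The closest results on coefficients are those of [ABW] and [A]. They show that the coefficient space of an almost greedy basis of $L_p$ lies between $\ell_{r,q}$ and $\ell_{r,s}$ for some $r\in\{p,2\}$ and $1<q<s<\infty$. These are inclusions for a given basis. We want to prescribe the rearranged coefficient sequences exactly.

A *symmetric space* is a quasi-Banach space $E\subset c_0$ with $\|e_1\|_E=1$ in which $b\in E$ and $a^*\le b^*$ imply $a\in E$ and $\|a\|_E\le\|b\|_E$. We apply its quasi-norm to families indexed by any countable set. We write $a\oplus b$ for the disjoint union of two families, and $\mathbf 1_m$ for the family of $m$ ones.

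**Definition 1.1.** *A symmetric space $E$ is $p$-admissible if $E\ne\ell_p$ and, for all finite collections $a^i\in E$,*

$$\Big(\sum_i\|a^i\|_E^2\Big)^{1/2}\le C\Big\|\Big(\sum_i|a^i|^2\Big)^{1/2}\Big\|_E,\tag{1.2}$$

$$\Big\|\bigoplus_ia^i\Big\|_E\le C\Big(\sum_i\|a^i\|_E^p\Big)^{1/p}.\tag{1.3}$$

These two conditions are 2-concavity and the upper $p$-estimate (see [LT]).

**Definition 1.2.** *A basis $\Psi$ is recurrent if there is a constant $C$ with the following property. For all $m$ and $l$ there are distinct indices $n_1,\dots,n_m>l$ such that, for all coefficients,*

$$\Big\|\sum_{k=1}^ma_k\psi_{n_k}\Big\|_p\le C\Big\|\sum_{k=1}^ma_k\psi_k\Big\|_p .$$

The Haar system is recurrent. To see this, rescale its mean zero functions to a short dyadic interval, and send the constant function to the Haar function of the parent interval. Tensor powers of this map show that the multivariate Haar systems are recurrent too.

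Our first result solves the problem for recurrent bases.

**Theorem 1.** *Let $1<p<2$.*

(a) *The divergence class of a recurrent unconditional basis of $L_p$, with a suitable quasi-norm, is a $p$-admissible space.*

(b) *Every $p$-admissible space $E$ is the divergence class of a recurrent orthogonal unconditional basis of $L_p$. This basis is greedy if and only if $\|\mathbf 1_m\|_E\asymp m^{1/p}$.*

For a wide range of spaces the same answer holds for all unconditional bases.

**Theorem 2.** *Let $1<p<2$, and let a symmetric space $E$ be an interpolation space between $\ell_p$ and $\ell_\infty$. Then $E$ is the divergence class of an unconditional basis of $L_p$ if and only if it is $p$-admissible.*

For the Lorentz scale we obtain a complete list.

**Theorem 3.** *Let $1<p<2$, $0<r<\infty$ and $0<s\le\infty$. There is an unconditional basis of $L_p$ for which the WTGA converges exactly when $\tau\notin\ell_{r,s}$ if and only if one of the following holds:*

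(i) *$p\le r<2$, $p\le s\le2$ and $(r,s)\ne(p,p)$;*

(ii) *$r=s=2$.*

*The basis can be taken orthogonal. It is greedy if and only if $r=p$.*

Every greedy basis of $L_p$ has $\mathcal D(\Psi)\subset\ell_{p,2}$ (Lemma 2.1). Thus the Haar system tolerates the fewest weakness sequences among greedy bases, and its exponent 2 can be lowered to any $s>p$.

For a general unconditional basis, $\mathcal D(\Psi)$ need not be a linear space (Corollary 5.1). We do not list all of these sets, but we determine their possible traces on countable families. For $a\in\ell_2$ put

$$\rho_n(a):=\sum_{k\ge n}(a_k^*)^2 .$$

**Definition 1.3.** *A sequence $b$ is subordinate to a family $\mathcal A\subset\ell_2$ if $b\in c_0$ and there are $a^1,\dots,a^m\in\mathcal A$ ($m\ge0$), a sequence $y$ and a constant $C$ such that*

$$b^*-y\in\ell_p,\qquad\sum_{k\ge n}y_k^2\le C\sum_{i=1}^m\rho_n(a^i),\quad n=1,2,\dots.\tag{1.4}$$

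**Theorem 4.** *Let $1<p<2$, and let $\mathcal A$ and $\mathcal B$ be at most countable families of weakness sequences. The following conditions are equivalent.*

(i) *There is an unconditional basis of $L_p$ for which the WTGA diverges for all $\tau\in\mathcal A$ and converges for all $\tau\in\mathcal B$.*

(ii) *$\mathcal A\subset\ell_2$, and no member of $\mathcal B$ is subordinate to $\mathcal A$.*

*The equivalence remains true with "greedy" in place of "unconditional" in* (i) *and $\ell_{p,2}$ in place of $\ell_2$ in* (ii). *In both cases the basis can be taken orthogonal.*

Taking $\mathcal A=\emptyset$, we see that one greedy basis gives convergence for any prescribed countable family of weakness sequences outside $\ell_p$. By Lemma 2.1, no unconditional basis does so for all $\tau\notin\ell_p$.

Section 2 contains the necessary conditions and Section 3 the construction. Theorems 1–3 are proved in Section 4, and Theorem 4 in Section 5.

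The construction uses general Haar systems (see [DO], [K]) and Rosenthal's independent systems [R]. Both are familiar sources of nonstandard bases; for earlier constructions of nonequivalent greedy bases see also [W] and [DHK]. The main step here is to adapt a general Haar system to a given symmetric space (Proposition 3.1).

From now on $1<p<2$, and $u$ is defined by

$$\frac1u=\frac1p-\frac12 .$$

Constants, including those implicit in $\ll$ and $\asymp$, may depend on $p$, $E$ and $\Psi$. Operations on sequences are coordinatewise. The symbol $\|\cdot\|_p$ denotes the norm of $L_p$ or of $\ell_p$.

## 2. The necessary conditions

Let $\Psi$ be an unconditional basis of $L_p$. Let $X$ be the space of sequences $x$ with

$$\|x\|_X:=\Big\|\Big(\sum_nx_n^2\psi_n^2\Big)^{1/2}\Big\|_p<\infty .$$

By the Khintchine inequality and dominated convergence, $X$ is the space of coefficient sequences, and $\|c(f)\|_X\asymp\|f\|_p$. The triangle inequality in $\ell_{2/p}$ and the reverse triangle inequality in $L_{p/2}$ give, for finite or infinite sums,

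$$\Big\|\Big(\sum_i|x^i|^p\Big)^{1/p}\Big\|_X^p\le\sum_i\|x^i\|_X^p,\tag{2.1}$$

$$\sum_i\|x^i\|_X^2\le\Big\|\Big(\sum_i|x^i|^2\Big)^{1/2}\Big\|_X^2.\tag{2.2}$$

In particular, $\|x\|_2\le\|x\|_X\le\|x\|_p$. For $a\in c_0$ define

$$N(a):=\inf\{\|x\|_X:\ x\in X,\ x^*=a^*\},\qquad\inf\emptyset=\infty .$$

By [KoT], a basis is greedy if and only if it is unconditional and democratic. Democracy means that all sums of $m$ distinct basis elements have uniformly comparable norms. By [KP], $\Psi$ has a subsequence equivalent to the unit vector basis of $\ell_p$. Therefore

$$\Psi\text{ is greedy}\quad\Longleftrightarrow\quad N(\mathbf 1_m)\asymp m^{1/p}.\tag{2.3}$$

**Lemma 2.1.** *Let $\Psi$ be an unconditional basis of $L_p$.*

(i) *$\mathcal D(\Psi)=\{a\in c_0:N(a)<\infty\}$, and $a^*\le b^*$ implies $N(a)\le N(b)$.*

(ii) *$N$ satisfies (1.2) with $C=1$.*

(iii) *If $\mathcal D(\Psi)$ is a symmetric space $E$, then $N(a)\asymp\|a\|_E$.*

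(iv) *$\ell_p\subsetneq\mathcal D(\Psi)\subset\ell_2$. If $\Psi$ is greedy, then $\mathcal D(\Psi)\subset\ell_{p,2}$.*

*Proof.* (i) Monotonicity is clear, and so is $N(a)<\infty$ for $a\in\mathcal D(\Psi)$. Conversely, let $x\in X$ and $x^*=a^*$. Then the nonzero entries of $|a|$ and $|x|$ correspond bijectively, and it remains to find indices for the zeros of $a$. This is trivial if $x$ is finitely supported. Otherwise choose an infinite set $\Gamma\subset\operatorname{supp}x$ on which $x$ is absolutely summable. Moving these entries within $\Gamma$ frees infinitely many indices (compare [KaT, Proposition 2.1]).

(ii) Let $b=(\sum_i|a^i|^2)^{1/2}$ and $x^*=b^*$. Transport all the $a^i$ by a bijection of supports that carries $b$ to $|x|$. Then (2.2) gives $\sum_iN(a^i)^2\le\|x\|_X^2$.

(iii) Suppose that $N\ll\|\cdot\|_E$ fails. Take $a^j$ with $N(a^j)\ge j$ and with $\|a^j\|_E$ decreasing so fast that $a:=\bigoplus_ja^j\in E$. Then $N(a)=\infty$, which contradicts (i).

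Suppose that the opposite inequality fails. Take $x^j$ with $\|x^j\|_X\le2^{-j}$ and $\|x^j\|_E\ge j$. Then $\sum_j|x^j|$ belongs to $X$ but not to $E$, again a contradiction.

(iv) The inclusions $\ell_p\subset\mathcal D(\Psi)\subset\ell_2$ follow from $\|x\|_2\le\|x\|_X\le\|x\|_p$. If $\mathcal D(\Psi)=\ell_p$, then $X=\ell_p$ with equivalent norms by (iii). This is impossible, since $L_p$ is not isomorphic to $\ell_p$.

If $\Psi$ is greedy, split $x$ according to the dyadic blocks of $x^*$. By (2.2) and (2.3),

$$\sum_{j\ge0}(x^*_{2^{j+1}})^22^{2j/p}\ll\|x\|_X^2 .$$

Hence $x\in\ell_{p,2}$. $\square$

**Lemma 2.2.** *If $\Psi$ is recurrent, then for every finite or countable collection $\{a^i\}$*

$$N\Big(\bigoplus_ia^i\Big)^p\ll\sum_iN(a^i)^p,\tag{2.4}$$

*and $\mathcal D(\Psi)$ is a symmetric space with quasi-norm $N$.*

*Proof.* We may assume that the right side is finite. Choose $x^i$ with $(x^i)^*=(a^i)^*$ and $\|x^i\|_X\le2N(a^i)$. The tails of $x^i$ tend to zero in $X$. So we can cut $x^i$ into finitely supported pieces $x^{i,j}$ with

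$$\sum_j\|x^{i,j}\|_X^p\le2\|x^i\|_X^p .$$

By recurrence, we can move these countably many pieces, one after another, to pairwise disjoint sets of indices. Each norm grows by at most a fixed factor. Now (2.1) gives (2.4).

Since $(a+b)^*\le2(a\oplus b)^*$, the functional $N$ is a quasi-norm. To prove completeness, let $N(a^i)\le4^{-i}$ for $i\ge1$. The series $\sum_ia^i$ converges uniformly, and $|\sum_{i\ge n}a^i|\le\sup_{i\ge n}2^i|a^i|$. Hence

$$N\Big(\sum_{i\ge n}a^i\Big)\le N\Big(\bigoplus_{i\ge n}2^ia^i\Big)\ll2^{-n},$$

and the series converges with respect to $N$. $\square$

**Lemma 2.3.** *If $\mathcal D(\Psi)$ is a symmetric space $E$ which is an interpolation space between $\ell_p$ and $\ell_\infty$, then $E$ satisfies (1.3).*

*Proof.* Given $a^1,\dots,a^m\in E$, choose $x^i$ as in the preceding proof and put $y:=(\sum_i|x^i|^p)^{1/p}$. Consider the operator

$$Tb:=\{b_nx_n^i/y_n\}_{n,i},\qquad 0/0:=0 .$$

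It is a contraction in the norms of both $\ell_p$ and $\ell_\infty$, and $Ty=\bigoplus_ix^i$. By the interpolation property, Lemma 2.1(iii) and (2.1),

$$\Big\|\bigoplus_ia^i\Big\|_E=\|Ty\|_E\ll\|y\|_E\ll\|y\|_X\ll\Big(\sum_i\|a^i\|_E^p\Big)^{1/p}.\qquad\square$$

## 3. A construction of orthogonal bases

We first build a complete system with a small divergence class. We then add to it systems that supply the required sequences.

For each $n\ge1$ let a finite list of numbers be given:

$$\tfrac12\ge\mu^n_1\ge\dots\ge\mu^n_{k_n}>0,\qquad\sum_i\mu_i^n=1.\tag{3.1}$$

Put $\mathcal T_0:=\{[2^{-j},2^{1-j}):j\ge1\}$. We obtain $\mathcal T_n$ by dividing each $J\in\mathcal T_{n-1}$ into consecutive intervals $I_1,\dots,I_{k_n}$ of lengths $\mu_i^n|J|$. We call $\mathcal T:=\bigcup_n\mathcal T_n$ a *tree*.

With $J\in\mathcal T_0$ we associate the function $\chi_J$. With a child $I=I_i$, $i\ge2$, of any interval of the tree we associate the function

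$$\frac{\chi_I}{|I|}-\frac{\chi_U}{|U|},\qquad U:=I_1\cup\dots\cup I_{i-1}.$$

Let $\mathcal H(\mathcal T)=\{h_I\}$ consist of these functions, normalized in $L_p$. They are orthogonal. Their span contains $\chi_I$ for every $I\in\mathcal T$, so it is dense.

On each $J\in\mathcal T_0$ these functions form a martingale difference sequence, if we list them by generations and take siblings in decreasing order of $i$. By Burkholder's theorem [B], $\mathcal H(\mathcal T)$ is an unconditional basis of $L_p$, with a constant depending only on $p$. It is the $\ell_p$-sum of infinitely many isometric copies of one system.

Since $|U|\ge|I|$, we have $|h_I|\ge(2|I|)^{-1/p}$ on $I$. Thus for $f=\sum_Ix_Ih_I$,

$$\|S\|_p\le C(p)\|f\|_p,\qquad S:=\Big(\sum_Ix_I^2|I|^{-2/p}\chi_I\Big)^{1/2}.\tag{3.2}$$

Suppose that $x$ is the indicator of a finite set $\Lambda$. Lengths at least halve along each branch of the tree, so

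$$S^p\ge\max_{I\in\Lambda}\frac{\chi_I}{|I|}\ge\frac12\sum_{I\in\Lambda}\frac{\chi_I}{|I|}.$$

Integrating and using (2.3), we see that $\mathcal H(\mathcal T)$ is greedy. For general Haar systems this property is due to Kamont [K].

The next lemma is a form of the usual atomic decomposition (see, for instance, [M]).

**Lemma 3.1.** *Let $f=\sum_Ix_Ih_I$ be a finite sum. There is a partition of $\operatorname{supp}x$ into sets $B_\nu$, and there are intervals $J_\nu\in\mathcal T$ containing all $I\in B_\nu$, such that the numbers $y_I$ defined by*

$$x_I=(|I|/|J_\nu|)^{1/u}y_I,\qquad I\in B_\nu,$$

*satisfy*

$$\sum_\nu\Big(\sum_{I\in B_\nu}y_I^2\Big)^{p/2}\le C(p)\|f\|_p^p .$$

*Proof.* Put $\Omega_k:=\{S>2^k\}$, $k\in\mathbb Z$. For $I\in\operatorname{supp}x$ let $k(I)$ be the largest $k$ with $|I\cap\Omega_k|>|I|/2$. For fixed $k$, the maximal intervals $J$ with $k(J)=k$ are disjoint, and their total length is at most $2|\Omega_k|$.

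For each such pair $\nu=(k,J)$ put $J_\nu:=J$ and $B_\nu:=\{I\subset J:k(I)=k\}$. If $I\in B_\nu$, then $|I|\le2|I\setminus\Omega_{k+1}|$. Therefore

$$\sum_{I\in B_\nu}y_I^2=|J|^{2/u}\sum_{I\in B_\nu}x_I^2|I|^{1-2/p}\le2|J|^{2/u}\int_{J\setminus\Omega_{k+1}}S^2\le8\cdot4^k|J|^{2/p}.$$

Raising to the power $p/2$ and summing, we get the bound $C\sum_k2^{kp}|\Omega_k|\ll\|S\|_p^p$. It remains to use (3.2). $\square$

**Proposition 3.1.** *Let $E\ne\ell_p$ be a symmetric space satisfying (1.3). Then there is a tree $\mathcal T$ such that the coefficients with regard to $\mathcal H(\mathcal T)$ satisfy*

$$\|c(f)\|_E\ll\|f\|_p,\qquad f\in L_p .$$

*Proof.* For a finite family $w$ put

$$\|w\|_M:=\sup\{\|wy\|_E:\|y\|_2\le1\}.$$

Then $\|w\|_\infty\le\|w\|_M$. By (1.3) and the Hölder inequality,

$$\Big\|\bigoplus_iw^i\Big\|_M^u\ll\sum_i\|w^i\|_M^u.\tag{3.3}$$

We claim that there are finite positive families $w$ with $\|w\|_u=1$ and $\|w\|_M$ arbitrarily small. By (1.3), $\ell_p\subset E$ and $\|a\|_E\ll\|a\|_p$. Since $E\ne\ell_p$, there are finite positive families $a$ with $\|a\|_p=1$ and $\|a\|_E$ arbitrarily small. Put $w:=a^{p/u}$, so that $\|w\|_u=1$. For $\lambda>0$ the Young inequality gives

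$$w|y|=a^{1-p/2}\big(|y|^{2/p}\big)^{p/2}\le\lambda a+\lambda^{-2/u}|y|^{2/p}.$$

Hence $\|w\|_M\ll\lambda\|a\|_E+\lambda^{-2/u}$. Choosing first $\lambda$ and then $a$ proves the claim.

Take nonincreasing families $w^n$ with $\|w^n\|_u=1$ and $\|w^n\|_M^u\le2^{-n}$. The lists $\mu^n:=(w^n)^u$ satisfy (3.1) and define a tree. For $J\in\mathcal T_m$ the family $\{(|I|/|J|)^{1/u}:I\in\mathcal T,\ I\subset J\}$ equals

$$\mathbf 1_1\oplus\bigoplus_{n>m}\ \bigoplus_{K\in\mathcal T_{n-1},\,K\subset J}(|K|/|J|)^{1/u}w^n .$$

For fixed $n$ the numbers $|K|/|J|$ add up to 1. By a single application of (3.3), every finite subfamily $w$ of this family satisfies

$$\|w\|_M^u\ll1+\sum_{n>m}2^{-n}\le2 .$$

For a finite sum $f=\sum_Ix_Ih_I$, inequality (1.3) and Lemma 3.1 now give

$$\|x\|_E^p\ll\sum_\nu\|x\chi_{B_\nu}\|_E^p\ll\sum_\nu\Big(\sum_{I\in B_\nu}y_I^2\Big)^{p/2}\ll\|f\|_p^p .$$

The general case follows from the completeness of $E$. $\square$

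We turn to the systems to be added. A *weight* is a finite or infinite sequence $w$ with $0<w_k\le1$. Put

$$\|a\|_{(w)}:=\inf\{\|z\|_p+\|y/w\|_2:\ a=z+y\}.$$

The following result is the dual form of Theorems 3 and 4 of Rosenthal [R], applied with the exponent $p'>2$.

**Theorem 3.1** ([R]). *Let $g_k$ be independent symmetric functions on $[0,1]$ with values in $\{0,\pm w_k^{-u/p}\}$ and with $|\{g_k\ne0\}|=w_k^u$. Then the orthogonal projection onto their closed span is bounded in $L_p$, and*

$$\Big\|\sum_ka_kg_k\Big\|_p\asymp\|a\|_{(w)} .$$

*All constants depend only on $p$.*

To join the systems we use the decomposition method of Pełczyński [P], arranged so that it preserves orthogonality.

**Proposition 3.2.** *Let $\mathcal T$ be a tree and let $\{w^i\}$ be a finite or countable list of weights. There is an orthogonal unconditional basis $\Psi$ of $L_p$ whose coefficient sequences have the form $c(f)=x\oplus\bigoplus_ia^i$, with*

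$$\|f\|_p^p\asymp\Big\|\sum_Ix_Ih_I\Big\|_p^p+\sum_i\|a^i\|_{(w^i)}^p.\tag{3.4}$$

*If every weight in the list is repeated infinitely often, then $\Psi$ is recurrent.*

*Proof.* Rescale the systems of Theorem 3.1 for the weights $w^i$ to disjoint intervals. Let $\mathcal G$ be their union, normalized in $L_p$. The orthogonal projection $P$ onto the closed span of $\mathcal G$ is bounded in $L_p$. The system $\mathcal G$ is an unconditional basis of $PL_p$, and its norm is described by the last sum in (3.4).

Let $r_j$ be the Rademacher functions. For $F\in L_p([0,1]^2)$ put $F_j(s):=\int_0^1F(s,t)r_j(t)\,dt$. Define

$$VF:=F+\sum_{j\ge1}PF_j\otimes(r_{j+1}-r_j),\qquad WF:=F+\sum_{j\ge1}(PF_{j+1}-PF_j)\otimes r_j .$$

The Marcinkiewicz–Zygmund inequality and the boundedness of the Rademacher projection give

$$\Big\|\Big(\sum_j|PF_j|^2\Big)^{1/2}\Big\|_p\ll\Big\|\Big(\sum_j|F_j|^2\Big)^{1/2}\Big\|_p\ll\|F\|_p .$$

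So $V$ and $W$ are bounded in $L_p([0,1]^2)$ by the Khintchine inequality.

In $L_2([0,1]^2)$ the operator $V$ shifts the mutually orthogonal subspaces $PL_2\otimes r_j$ forward, and it is the identity on the orthogonal complement of their sum. The operator $W$ is its adjoint. Thus $V$ is an isometry of $L_2$, and

$$WVF=F,\qquad VWF=F-PF_1\otimes r_1,$$

$$P\big((VF)_1\big)=0,\qquad W(Pg\otimes r_1)=0 .$$

These identities extend to $L_p$ by density. Hence the map

$$(F,g)\mapsto VF+g\otimes r_1$$

is an isomorphism of $L_p([0,1]^2)\oplus PL_p$ onto $L_p([0,1]^2)$, with inverse $G\mapsto(WG,PG_1)$. It is also unitary between the corresponding $L_2$ spaces.

Identify $[0,1]^2$ with $[0,1]$ by an isomorphism of measure spaces. Apply the map to $\mathcal H(\mathcal T)$ in the first summand and to $\mathcal G$ in the second, and normalize. The normalizing factors are bounded above and below, so we get (3.4).

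Suppose that each weight is repeated infinitely often. Then any finite set of coordinates can be moved to remote copies of the same systems without changing the right side of (3.4). This gives recurrence. $\square$

## 4. Proof of Theorems 1–3

We need a standard consequence of 2-concavity, in the spirit of Maurey's factorization theorem [Ma].

**Lemma 4.1.** *Let a symmetric space $E$ satisfy (1.2), and let $a\in\mathbb R^m$ have positive entries. There is a weight $w\in\mathbb R^m$ such that*

$$\|y\|_E\le\|y/w\|_2\quad(y\in\mathbb R^m),\qquad\|a/w\|_2\le C\|a\|_E,$$

*where $C$ is the constant in (1.2).*

*Proof.* For $z\in\mathbb R_+^m$ define

$$F(z):=\sup\Big\{\sum_i\|\sqrt{z^i}\|_E^2:\ z=\sum_iz^i,\ z^i\ge0\Big\},$$

where the sums are finite. The function $F$ is positively homogeneous and superadditive, hence concave. By (1.2),

$$\|\sqrt z\|_E^2\le F(z)\le C^2\|\sqrt z\|_E^2 .$$

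Let $v$ be a supergradient of $F$ at the interior point $a^2$. By homogeneity, $F(z)\le\sum_kv_kz_k$ for all $z$, with equality at $z=a^2$. In particular $v_k\ge F(e_k)\ge1$. We take $w:=v^{-1/2}$. $\square$

**Proof of Theorem 1.** Part (a) follows from Lemma 2.2 and Lemma 2.1(ii), (iv).

We prove (b). Let $\mathcal T$ be the tree of Proposition 3.1. For each finite sequence of positive rationals take the weight of Lemma 4.1. List these weights, repeating each infinitely often. Let $\Psi$ be the recurrent orthogonal basis given by Proposition 3.2.

For each listed weight $w$ we have $\|y\|_E\le\|y/w\|_2$. We also have $\|z\|_E\ll\|z\|_p$. Hence $\|a\|_E\ll\|a\|_{(w)}$, uniformly in $w$. By (1.3), Proposition 3.1 and (3.4),

$$\|c(f)\|_E^p\ll\|x\|_E^p+\sum_i\|a^i\|_E^p\ll\|f\|_p^p$$

for finite sums $f$. By completeness the same holds for all $f$. Thus $\mathcal D(\Psi)\subset E$.

Conversely, let $a$ be finitely supported. Choose a rational sequence $a'$ with $|a|\le a'\le2|a|$. Place its nonzero entries on the system whose weight corresponds to them. By (3.4) and Lemma 4.1,

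$$N(a)\le N(a')\ll\|a\|_E.\tag{4.1}$$

Now let $a\in E$ be arbitrary. By (1.2), $\sum_j\|a\chi_{A_j}\|_E^2<\infty$ for any disjoint sets $A_j$. It follows that

$$\sup_{m\ge n}\|a\chi_{[n,m]}\|_E\to0\qquad(n\to\infty).$$

So $a$ can be cut into finite blocks $a^j$ with $\sum_j\|a^j\|_E^p<\infty$. By (4.1) and (2.4), $N(a)<\infty$. Therefore $\mathcal D(\Psi)=E$.

The statement on greediness follows from (2.3) and Lemma 2.1(iii). Theorem 1 is proved.

**Proof of Theorem 2.** Sufficiency is Theorem 1(b). For necessity, Lemma 2.1 gives (1.2) and $E\ne\ell_p$, and Lemma 2.3 gives (1.3).

**Proof of Theorem 3.** We use the following known properties of Lorentz spaces.

- The space $\ell_{r,s}$ contains a disjointly supported sequence equivalent to the unit vector basis of $\ell_s$ (of $c_0$ if $s=\infty$).
- For $r>p$ it is an interpolation space between $\ell_p$ and $\ell_\infty$ (see [BL, Chapter 5]).
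- For $1<r,s<\infty$ it satisfies an upper $\min(r,s)$-estimate. It is $s$-concave if $s\ge r$, and it is $q$-concave for every $q>r$ if $s<r$ (see [C] and [LT, Theorem 1.f.7]).

By the last property, the spaces in (i) and (ii) are $p$-admissible. So Theorem 1 provides the bases.

Conversely, let $\mathcal D(\Psi)=\ell_{r,s}$. By Lemma 2.1(iv) we have $p\le r\le2$, and $s>p$ if $r=p$. Lemma 2.1 also gives (1.2), so $s\le2$ by the first property. If $r>p$, then Lemma 2.3 gives (1.3), so $s\ge p$.

Finally, let $r=2$. Apply (1.2) to the $m$ cyclic shifts of a vector $a\in\mathbb R^m$. We get

$$m^{1/2}\|a\|_{\ell_{2,s}}\ll\|a\|_2\|\mathbf 1_m\|_{\ell_{2,s}}\asymp m^{1/2}\|a\|_2 .$$

Hence $\ell_2\subset\ell_{2,s}$, and $s=2$.

The statement on greediness follows from (2.3), Lemma 2.1(iii) and $\|\mathbf 1_m\|_{\ell_{r,s}}\asymp m^{1/r}$. Theorem 3 is proved.

## 5. Prescribed convergence and divergence

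In this section we prove Theorem 4. We use the following identity several times. If $0=v_0\le v_1\le v_2\le\dots$, then

$$\sum_kv_ky_k^2=\sum_n(v_n-v_{n-1})\sum_{k\ge n}y_k^2.\tag{5.1}$$

In particular, $\sum_kv_k(y_k^*)^2\le\sum_kv_ky_k^2$.

**Proof of Theorem 4: necessity.** Let $\mathcal A\subset\mathcal D(\Psi)$. By Lemma 2.1(iv), $\mathcal A\subset\ell_2$, and $\mathcal A\subset\ell_{p,2}$ if $\Psi$ is greedy. We must show that every $b$ subordinate to $\mathcal A$ belongs to $\mathcal D(\Psi)$.

Let $a^i$ and $y$ be as in (1.4). Choose $x^i\in X$ with $(x^i)^*=(a^i)^*$. Let $x$ be the sequence $\{2^{-n}\}+\sum_i|x^i|$, normalized in $X$. All entries of $x$ are positive, and

$$\sum_{k\ge n}y_k^2\le C'\rho_n(x),\qquad n\ge1.\tag{5.2}$$

Put

$$Q:=\Big(\sum_nx_n^2\psi_n^2\Big)^{1/2},\qquad v_n:=\int_{\{Q>0\}}\psi_n^2Q^{p-2}.$$

Then $\sum_nv_nx_n^2=\int Q^p=1$. The Hölder inequality gives, for every $z$,

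$$\|z\|_X^p=\int_{\{Q>0\}}\Big(\sum_nz_n^2\psi_n^2Q^{p-2}\Big)^{p/2}Q^{p(1-p/2)}\le\Big(\sum_nv_nz_n^2\Big)^{p/2}.\tag{5.3}$$

We can increase the $v_n$ so that $v_n\to\infty$ and $\sum_nv_nx_n^2$ stays finite. After renumbering the basis we may assume that $v$ is nondecreasing. This does not affect (5.2).

Since $\rho_n(x)\le\sum_{k\ge n}x_k^2$, relations (5.1) and (5.2) give $\sum_kv_ky_k^2<\infty$. So $y\in X$ by (5.3). As $b^*-y\in\ell_p\subset X$, we get $b^*\in X$, and $b\in\mathcal D(\Psi)$. Necessity is proved.

For the converse we need a separation lemma.

**Lemma 5.1.** *Let $b=b^*\in c_0$ not be subordinate to $\{a^1,\dots,a^j\}\subset\ell_2$, and let $K>0$. There are an integer $L$ and a bounded nondecreasing sequence $v$, with $0\le v_k\le4^k$, such that*

$$\sum_kv_k\big((a^i)^*_k\big)^2\le1,\qquad i\le j,\tag{5.4}$$

$$\sum_{k\le L}\big(|b_k-y_k|^p+v_ky_k^2\big)\ge K,\qquad y\in\mathbb R^L.\tag{5.5}$$

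*Proof.* Put $R_n:=\sum_{i\le j}\rho_n(a^i)$ and

$$\Phi_L(y):=\sum_{k\le L}|b_k-y_k|^p+\max_{n\le L}\frac1{R_n+4^{-n}}\sum_{k=n}^Ly_k^2 .$$

Suppose that $\min\Phi_L\le K$ for all $L$. The minimizers are coordinatewise bounded, so a subsequence of them converges coordinatewise. Its limit $y$ satisfies

$$b-y\in\ell_p,\qquad\sum_{k\ge n}y_k^2\le K(R_n+4^{-n}).$$

Replace $y_k$ by zero whenever $R_k<4^{-k}$. For such $k$ we have $y_k^2\le2K4^{-k}$, so $y$ changes by an element of $\ell_p$.

Given $n$, let $n'\ge n$ be the first index with $R_{n'}\ge4^{-n'}$. For the new $y$,

$$\sum_{k\ge n}y_k^2=\sum_{k\ge n'}y_k^2\le2KR_{n'}\le2KR_n .$$

If there is no such $n'$, the left side is zero. Thus $b$ is subordinate to $\{a^1,\dots,a^j\}$, a contradiction.

Therefore $\min\Phi_L>K$ for some $L$. Write the maximum in $\Phi_L$ as a maximum over probability vectors $\pi\in\mathbb R^L$. The resulting expression is convex in $y$ and affine in $\pi$. By the minimax theorem, there is one $\pi$ for which it is at least $K$ for all $y$. This is (5.5) with

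$$v_k:=\sum_{n\le\min(k,L)}\frac{\pi_n}{R_n+4^{-n}} .$$

Clearly $v_k\le4^k$, and (5.4) follows from (5.1). $\square$

**Proof of Theorem 4: sufficiency.** Members of $\mathcal B$ outside $c_0$ give convergence for every unconditional basis, so we discard them. We replace all remaining sequences by their nonincreasing rearrangements. Put $\theta_k:=1$ in the unconditional case and $\theta_k:=k^{2/p-1}$ in the greedy case. By assumption, $\sum_k\theta_ka_k^2<\infty$ for all $a\in\mathcal A$.

*Construction.* Write $\mathcal A\cup\{0\}=\{a^1,a^2,\dots\}$, with repetitions allowed. List $\mathcal B$ as $b^1,b^2,\dots$, with every member occurring infinitely often. Apply Lemma 5.1 to $b^j$, $\{a^1,\dots,a^j\}$ and $K=4^j$, and call the results $v^j$ and $L_j$. Inequality (5.5) stays true when $L$ is increased, so we may assume that $2\le L_1\le L_2\le\dots$.

Define

$$v:=\theta+\sum_{j\ge1}2^{-j}v^j,\qquad w:=v^{-1/2}.$$

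The sequence $v$ is finite-valued, nondecreasing and at least 1. Let $\mathcal T$ be the tree in which step $n$ divides each interval into $L_n$ equal parts. If $\mathcal B$ is empty, take $v=\theta$ and $L_n=2$.

Let $\Psi$ be the basis of Proposition 3.2 for $\mathcal T$ and the single weight $w$, taken once.

*Divergence on $\mathcal A$.* By (5.4),

$$\|a^i/w\|_2^2\le\sum_k\theta_k(a^i_k)^2+\sum_{j<i}2^{-j}\|v^j\|_\infty\|a^i\|_2^2+1<\infty .$$

So $a^i\in\mathcal D(\Psi)$ by (3.4).

*Convergence on $\mathcal B$.* We first estimate the coefficients with regard to $\mathcal H(\mathcal T)$. Consider at most $L_j$ intervals $I\in\mathcal T$ contained in one $J\in\mathcal T$. Each of the generations at depth $0,\dots,j-1$ below $J$ contributes at most 1 to $\sum|I|/|J|$. Every deeper interval has $|I|/|J|\le1/L_j$. Hence $\sum|I|/|J|\le j+1$.

By Lemma 3.1 and the Hölder inequality on each $B_\nu$, it follows that

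$$\sum_{k\le L_j}(x_k^*)^p\le C(p)(j+1)^{p/u}\Big\|\sum_Ix_Ih_I\Big\|_p^p.\tag{5.6}$$

This holds for finite sums, and hence for all convergent sums.

Suppose that some $b\in\mathcal B$ belongs to $\mathcal D(\Psi)$. We use (3.4) and carry the coefficients back to the index set of $b$. This gives a decomposition

$$b=x+z+y,$$

where $x^*$ is the rearranged coefficient sequence of a function with regard to $\mathcal H(\mathcal T)$, $z\in\ell_p$, and $\sum_kv_k(y_k^*)^2<\infty$. The last relation uses (5.1).

Take $j$ with $b^j=b$. Let $\tilde y$ be the nonincreasing rearrangement of $(|y_1|,\dots,|y_{L_j}|)$. Rearrangement does not increase distances in $\ell_p$, and $b=b^*$. So (5.6) gives

$$\sum_{k\le L_j}|b_k-\tilde y_k|^p\le\sum_{k\le L_j}|x_k+z_k|^p\le C_b\,j,$$

where $C_b$ does not depend on $j$. Also $\tilde y_k\le y_k^*$. Since $v\ge2^{-j}v^j$, inequality (5.5) yields

$$2^j\le\sum_{k\le L_j}\big(|b_k-\tilde y_k|^p+v_k\tilde y_k^2\big)\le C_b\,j+\sum_kv_k(y_k^*)^2 .$$

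This cannot hold for infinitely many $j$. Hence $\mathcal B\cap\mathcal D(\Psi)=\emptyset$.

*Greediness.* Let $\theta_k=k^{2/p-1}$, and let $\chi_\Lambda=z+y$ with $|\Lambda|=m$. At least one of $|z|$ and $|y|$ is at least $1/2$ on at least $\lceil m/2\rceil$ coordinates. Since

$$\sum_{k\le\lceil m/2\rceil}v_k\gg m^{2/p},$$

in either case $\|z\|_p+\|y/w\|_2\gg m^{1/p}$. Thus $\|\chi_\Lambda\|_{(w)}\gg m^{1/p}$.

The system $\mathcal H(\mathcal T)$ satisfies the same lower bound. So (3.4) and (2.3) show that $\Psi$ is greedy. This completes the proof of Theorem 4.

We finish by showing that recurrence cannot be dropped from Theorem 1(a), even for greedy bases.

**Corollary 5.1.** *For $1<p<2$ there are an orthogonal greedy basis $\Psi$ of $L_p$ and a nonincreasing weakness sequence $\{t_k\}$ such that the WTGA diverges for $(t_1,t_2,t_3,\dots)$ and converges for $(t_1,t_1,t_2,t_2,\dots)$. In particular, $\mathcal D(\Psi)$ is not a linear space.*

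*Proof.* Put $n_0:=0$ and $n_j:=2^{j^2}$ for $j\ge1$. Define

$$t_k:=(jn_j)^{-1/p},\qquad n_{j-1}<k\le n_j .$$

Then $\tau=\{t_k\}\in\ell_{p,2}$, because $\sum_jj^{-2/p}<\infty$. Let $b:=(t_1,t_1,t_2,t_2,\dots)$. On the disjoint blocks $A_j:=(n_j,2n_j]$ we have $\|b\chi_{A_j}\|_p\ge j^{-1/p}$.

Suppose that $\sum_{k\ge n}y_k^2\le C\rho_n(\tau)$ for all $n$. By the Hölder inequality,

$$\|y\chi_{A_j}\|_p\le n_j^{1/u}\big(C\rho_{n_j+1}(\tau)\big)^{1/2}\le C'j^{-1/p}(n_j/n_{j+1})^{1/u}=o(j^{-1/p}).$$

Hence $b-y\notin\ell_p$. Thus $b$ is not subordinate to $\{\tau\}$, and Theorem 4 gives the required basis.

Finally, $b$ is the sum of two sequences obtained from $\tau$ by inserting zeros. Both belong to $\mathcal D(\Psi)$, while $b$ does not. $\square$
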